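# One logarithm per iteration for $l^\infty$ problems with Gaussian measurements. Consequences for smoothing techniques.

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We determine how many iterations are needed to handle an $l^\infty$ data term in a random model. The $m$ measurements are Gaussian, the number of pixels is proportional to $m$, the noise is bounded and independent, and the image is uniform on the unit sphere. After $N\ge1$ iterations, the smallest achievable $l^\infty$ residual is $(1+o(1))\sqrt{2\log^{(N+1)}m}$ whenever this quantity tends to infinity. Here $\log^{(j)}$ is the $j$-fold logarithm. The lower bound covers all randomized methods that access the operator through matrix-vector products.

On these problems, the $O(1/N)$ bound of Weiss, Carlavan, Blanc-Féraud and Zerubia has a constant of order $\sqrt m$. No method can make this constant independent of $m$ from the first iteration. For unconstrained problems with a known bound on the norm of a solution, we make it so after a delay of $\log^*m$ iterations, for $N\le m^{1/3}$. This delay is optimal up to an additive constant.

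## 1. Introduction

In variational image restoration, the noise dictates the norm used in the data term. Weiss, Carlavan, Blanc-Féraud and Zerubia [15] treat impulse, Gaussian and uniform noise together, through $l^p$-norms with $p=1,2,\infty$. Building on Nesterov [13], they prove an $O(1/N)$ rate for a primal and for a dual smoothing technique.

The three cases differ in how the constant depends on the size of the image. Take $m$ Gaussian measurements and a cost function normalized to be of order one. The constant is then bounded for $p=1,2$, and it is of order $\sqrt m$ for $p=\infty$. We ask how much of this factor can be removed.

The worst case theory does not answer this question. The method of Karmarkar, O'Carroll and Sidford [7] is nearly optimal over all matrices [9, 16], but here it only guarantees a fixed accuracy after about $m^{1/3}$ products. The lower bounds for linear systems in [4] concern the Euclidean norm. For Gaussian matrices, optimal first order methods are known for estimation errors averaged over the coordinates, at a fixed number of iterations [3, 12]. Such averages do not see the few large entries that determine an $l^\infty$-norm.

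We show that, in the Gaussian model, an iteration can add one logarithm to the $l^\infty$ residual and no more. We obtain the exact leading constant, also for large finite $p$ and for methods that compute many products in parallel. We know of no earlier law of this kind for matrix-vector methods, although $\log^*$ round complexities are familiar in distributed computing [10].

Several ideas are borrowed. Gaussian conditioning comes from [1, 2]. The idea that a round improves the overlap with a hidden vector by at most a constant factor appears in [14]. Our algorithms combine the iterated truncation of Lyubarskii and Vershynin [11], which converges geometrically, with the use of fresh variables at each stage, as in Kim and Roche [8].

## 2. The problems considered

The observations are

$$u^0=Du+b. \tag{1}$$

The matrix $D\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries, and $\Gamma^{-1}\le m/n\le\Gamma$ for a fixed $\Gamma$. The image satisfies $\|u\|_2=1$ and the noise satisfies $\|b\|_\infty\le\beta$. The three objects $D,u,b$ are independent. Our upper bounds hold for every such $u$. For the lower bounds, $u$ is uniform on the unit sphere.

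For $p=\infty$ and without constraints, the model of [15] is

$$\min_{x\in\mathbb R^n}\ \Psi(x),\qquad \Psi(x)=\|Bx\|_1+\lambda\|Dx-u^0\|_\infty, \tag{2}$$

where $B:\mathbb R^n\to\mathbb R^o$ is a known linear map and $\lambda>0$. We write $|||\cdot|||$ for the spectral norm and set

$$\kappa=\sqrt o\,|||B|||,\qquad \Psi_R=\min_{\|v\|_2\le R}\Psi(v).$$

Thus $\Psi_R$ is the minimum of (2) as soon as some minimizer has norm at most $R$. With the best weighting of the two terms, smoothing guarantees an error of order $(\kappa+\lambda\sqrt m)R/N$.

A *method with $N$ rounds and $k$ products* is a measurable, possibly randomized, procedure of the following kind.

- It is given $u^0$, and it computes at most $k$ products $Dx$ or $D^*y$, with vectors of its choice.
- The products by $D^*$ are grouped in at most $N$ batches, called rounds. All vectors of a batch are chosen before any of its answers is seen.
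- Products by $D$ may be computed at any time between rounds. All other computations are free.

An *iteration* means one product by $D$ and one by $D^*$. So $N$ iterations use $N$ rounds and $2N$ products.

For $v\in\mathbb R^m$ we use the normalized norms $|v|_p=m^{-1/p}\|v\|_p$. We denote by $S_\tau$ the soft thresholding, $(S_\tau v)_i=\operatorname{sign}(v_i)(|v_i|-\tau)_+$. The integer $\log^*m$ is the least $j$ such that $\log^{(j)}m\le1$. The positive constants $c,C,C_0,C_1,\dots$ depend only on $\Gamma$.

Section 3 states the lower bound and Section 4 gives a method that attains it. Section 5 returns to problem (2). The proofs are in Section 6.

## 3. A lower bound for all methods

For $p\in[2,\infty]$ and integers $N,k\ge1$, let

$$P=\min\Big(p,\ \log\frac mk\Big),\qquad \ell=\log^{(N)}P. \tag{3}$$

Writing $\ell\ge\ell_0$ includes the requirement that $\ell$ be defined.

**Proposition 1** *Let $u$ be uniform on the unit sphere and let $\eta\in(0,1)$. There is $\ell_0=\ell_0(\eta,\Gamma)$ with the following property. If $\ell\ge\ell_0$, the output $x$ of any method with $N$ rounds and $k$ products satisfies*

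$$|Dx-u^0|_p\ge(1-\eta)\sqrt{2\ell} \tag{4}$$

*with probability at least $1-\eta$. This remains true if the method is given $b$.*

The true image has a residual of at most $\beta$, so (4) is a computational obstruction.

The mechanism is as follows. A correction built in some round can cancel peaks that are already visible, but it adds new Gaussian noise to the residual. The peaks of this noise can only be cancelled in later rounds. For $p=\infty$ and $k=2N$, the last correction must therefore be smaller than the final residual by a factor of order $\sqrt{\log m}$. The previous one must be smaller by a factor of order $\sqrt{\log\log m}$, and so on.

## 4. Clipping of the residual

For a set $J$ of columns, let $D_J$ and $x_J$ be the corresponding parts of $D$ and $x$. The following algorithm cancels the part of the residual that exceeds a level $\tau$, using new columns at each step. It has two parameters $\varepsilon,\eta\in(0,1]$. We set $Q=C_2/(\varepsilon\eta)$, where $C_2\ge10$ is a sufficiently large constant.

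**Algorithm 1 (Clipping)**

> Choose $N\ge1$ and disjoint sets $J_1,\dots,J_N$ with $|J_j|=\lfloor\varepsilon n2^{-j}\rfloor\ge1$.
>
> Take a starting point $x$ and numbers $\tau,\Delta,L_0\ge0$. Put $\delta=\Delta e^{-L_0/2}$.
>
> **for** $j=1$ to $N$ **do**
>
> $\qquad L_j=\exp(L_{j-1})$
>
> $\qquad x_{J_j}=x_{J_j}-D_{J_j}^*S_\tau(Dx-u^0)/|J_j|$
>
> $\qquad \tau=\tau+4^jQ^2\delta\sqrt{L_j}$
>
> $\qquad \delta=\delta\,e^{-L_j/2}/8$
>
> **end for**
>
> Return $x^N=x$.

In the next statement, $x$ and $\tau$ denote the initial values, and $r^N=Dx^N-u^0$.

**Proposition 2** *Fix $p\in[2,\infty]$, $L_0$ and the sets $J_j$. Suppose that $x$ vanishes on $\bigcup_jJ_j$, and that $x,\tau,\Delta$ depend on $D$ only through $u^0$ and the other columns. Put $\tau'=\tau+8Q^2\Delta$. Outside an event of probability at most $\eta$, the inequality $|S_\tau(Dx-u^0)|_2\le\Delta e^{-L_0/2}$ implies:*

*(a) $\|x^N-x\|_2\le8Q\Delta$;*

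*(b) $|S_{\tau'}r^N|_2\le\Delta e^{-L_N/2}/\sqrt{L_N}$;*

*(c) $|r^N|_p\le\tau'$, provided that $\min(p,\log m)\le2L_N$.*

Starting from $x=0$, we can match Proposition 1.

**Proposition 3** *Let $\eta\in(0,1)$ and let $\ell$ be given by (3). There are $\ell_0$ and $C_\eta$, depending only on $\eta$ and $\Gamma$, with the following property. If $\ell\ge\ell_0$, a method with $N$ rounds and $2N+k$ products achieves*

$$|Dx-u^0|_p\le\sqrt{2\ell}+\beta+C_\eta \tag{5}$$

*with probability at least $1-\eta$. If $k\le\sqrt m$, then $N$ iterations of Algorithm 1 suffice.*

Let us point out three consequences, for $u$ uniform on the sphere and $\beta$ fixed.

- For $p=\infty$, the optimal residual after $N$ iterations is $(1+o(1))\sqrt{2\log^{(N+1)}m}$ whenever this tends to infinity. It is $\sqrt{2\log\log m}$ after one iteration and $\sqrt{2\log\log\log m}$ after two, to leading order.
- Computing $m^{0.99}$ products in the same number of rounds does not change this leading term.
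- For a large fixed $p$ and $m\to\infty$, the number of iterations needed to bring the residual below a large fixed constant is $\log^*p+O(1)$.

## 5. Smoothing of a relaxed problem

The factor $\sqrt m$ arises because the dual set of the $l^\infty$-norm has Euclidean radius $1$, while $|||D|||$ is of order $\sqrt m$. We therefore shrink this set. For $K>0$, let

$$\|r\|_{(K)}=\min_{\tau\ge0}\big(\tau+K|S_\tau r|_2\big)=\max\Big\{\langle y,r\rangle:\ \|y\|_1\le1,\ \|y\|_2\le K/\sqrt m\Big\}. \tag{6}$$

The two expressions agree because the first is the infimal convolution of $\|\cdot\|_\infty$ and $K|\cdot|_2$. The relaxed cost is

$$\Phi(x)=\|Bx\|_1+\lambda\|Dx-u^0\|_{(K)}\le\Psi(x).$$

We minimize $\Phi$ by smoothing, then remove the peaks that it tolerates. The constant $C_3$ below is fixed in Lemma 5.

**Algorithm 2 (Smoothing and clipping)**

> Choose $T\ge1$, $R>0$ and $\eta\in(0,1/4]$. Put $\varepsilon=\eta/T^2$ and $K=(4C_3+1)(1+\kappa/\lambda)$.
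>
> Draw a uniformly random set $J$ of $\lfloor\varepsilon n\rfloor$ columns. Let $J_0$ be its complement.
>
> Compute $x$ by $T$ iterations of the smoothing scheme of [13], applied to $\Phi$ on $\{x_J=0,\ \|x\|_2\le R\}$.
>
> Let $\tau$ attain the minimum in (6) for $r=Dx-u^0$. Put $\delta=|S_\tau r|_2$.
>
> **repeat** $\lceil\log_2(16Q^2)\rceil$ times
>
> $\qquad x_{J_0}=x_{J_0}-D_{J_0}^*S_{\tau+C_3\delta}(Dx-u^0)/|J_0|$
>
> $\qquad \tau=\tau+2C_3\delta,\qquad\delta=\delta/2$
>
> **end repeat**
>
> Run $\log^*m-1$ steps of Algorithm 1, with sets $J_j\subset J$, $\Delta=2\delta$ and $L_0=\log^{(\log^*m)}m$.

**Proposition 4** *Suppose that $m\ge m_0(\eta,\Gamma)$ and $T\le m^{1/3}$. Algorithm 2 uses at most $\log^*m+T+C\log(T/\eta)$ iterations. With probability at least $1-3\eta$, its output satisfies*

$$\Psi(x)-\Psi_R\le\frac{C(\kappa+\lambda)R}{T}. \tag{7}$$

Together with Proposition 1, this settles the dependence on the size of the problem.

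**Corollary** *Fix $\Gamma,\beta,\kappa,\lambda$, a radius $R\ge1$ and an accuracy $\alpha>0$. Let $u$ be uniform on the unit sphere. Consider the methods with at most $m/\log m$ products that achieve $\Psi(x)\le\Psi_R+\alpha$ with probability at least $1/2$. As $m\to\infty$, the least number of rounds among them is $\log^*m+O(1)$.*

These results have a limited scope. They concern Gaussian measurements and say nothing about convolution operators. The lower bound uses the absence of prior information on $u$. We do not claim that the dependence on $T$ in (7) is optimal.

## 6. Proofs

We use three standard facts on Gaussian variables (see [5]).

- The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. In particular, $|||D|||\le C_0\sqrt m$ with probability at least $1-2e^{-m/2}$.
- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
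- The variance of such a function is at most $1$.

For $g\sim\mathcal N(0,1)$ and $s\ge0$, put $\phi(s)=(\mathbb E(|g|-s)_+^2)^{1/2}$. Then

$$\tfrac12e^{-(s+2)^2/4}\le\phi(s)\le e^{-s^2/4}. \tag{8}$$

The lower bound comes from the event $s+1\le|g|\le s+2$. The upper bound follows from $e^{-(s+t)^2/2}\le e^{-s^2/2}e^{-t^2/2}$ for $t\ge0$.

### 6.1 Proof of Proposition 1

At any time, let $W$ be the span of the vectors submitted to $D^*$. Let $U$ be the span of $D^*W$ and of the vectors submitted to $D$, and let $V=U+\mathbb Ru$.

We give the method $b$ and, after each round, the restriction of $D$ to $U$. We may then assume that it submits to $D$ only unit vectors orthogonal to $U$, and to $D^*$ only orthonormal families orthogonal to $W$. At the cost of one more product by $D$, its output lies in $U$. Adding empty rounds if necessary, it has exactly $N$ rounds. Since $k/m\le e^{-P}$, we may take $k/n$ as small as we wish.

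We number the products $s=1,2,\dots$, listing those of a round one after the other. There are at most $k+1$ of them. Let $W_s$ and $V_s$ be the spaces after product $s$.

The proofs of Lemmas 1 and 2 show that, almost surely, each product increases $\dim V$ by one. Let $e_0=u$, and let $e_s$ be the unit vector that Gram–Schmidt adds to $V$ at product $s$.

**Lemma 1** *On an enlarged probability space there are a filtration $(\mathcal F_s)_{s\ge-1}$ and adapted vectors $g_0,g_1,\dots$ such that:*

- *$\mathcal F_{-1}$ is generated by $u$, $b$ and the seed of the method;*
- *$\mathcal F_s$ determines $D$ on $V_s$ and the first $s$ answers;*
- *$g_s$ is standard Gaussian in $\mathbb R^m$ and independent of $\mathcal F_{s-1}$;*
- *$De_s-g_s\in W_s$ whenever $e_s$ is defined.*

*Proof.* Take $g_0=Du$. We show by induction that, given $\mathcal F_s$, the block of $D$ from $V_s^\perp$ to $W_s^\perp$ is standard Gaussian. Note that $D$ maps $V_s^\perp$ into $W_s^\perp$, because $D^*W_s\subset V_s$.

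If product $s$ is by $D$, then $e_s$ is $\mathcal F_{s-1}$-measurable. The vector $De_s$ is one column of the block, so it is standard Gaussian in $W_s^\perp$.

If product $s$ is $D^*w$, we first reveal the row of the block indexed by $w$. This row is almost surely nonzero, and it determines $e_s$. The other rows are independent of it. Hence the projection of $De_s$ on $W_s^\perp$ is again standard Gaussian in $W_s^\perp$.

In both cases we reveal this projection, and we obtain $g_s$ by adding an independent standard Gaussian vector of $W_s$. The remaining block is independent of everything revealed. After the last product, we continue the sequence $(g_s)$ with independent vectors. ∎

Call *phase $t$* the round $t$ together with the products by $D$ that follow it, up to the next round. Phase $0$ consists of $e_0$ and the products before round $1$. Let $U^t,V^t,W^t$ be the spaces at the end of phase $t$, and let $V^{-1}=\{0\}$.

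Since each product increases $\dim V$, the space $U$ is always a hyperplane of $V$ and does not contain $u$. Let $\nu$ be the unique vector of $V$ orthogonal to $U$ with $\langle\nu,u\rangle=1$, and let $\nu^t$ be its value at the end of phase $t$. By uniqueness, an earlier value of $\nu$ is the projection of any later value on the earlier space $V$.

**Lemma 2** *Let $\eta\le1/2$. With probability at least $1-Ck/(\eta m)-C(N+1)e^{-cm}$, we have $|||D|||\le C_0\sqrt m$ and*

$$\|\nu^t\|_2\le(1+\eta)C_1^t,\qquad0\le t\le N.$$

*Proof.* Consider the law of $(D,u)$ given what the method has seen. It is invariant under $(D,u)\mapsto(DO^*,Ou)$ for every orthogonal map $O$ that fixes $U$ pointwise. This holds initially, since $u^0$ is invariant. It persists after an answer $Dx$, which is invariant when $O$ fixes $x$. It also persists after an answer $D^*y$: this answer is equivariant, so conditioning on it preserves invariance under its stabilizer.

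Let $\Pi$ be the projection on $U^\perp$, so that $\nu=\Pi u/\|\Pi u\|_2^2$. By invariance, the direction of $\Pi u$ is conditionally uniform in $U^\perp$. Submitting a unit vector $x\perp U$ to $D$ divides $\|\nu\|_2^2$ by $1-\omega$, where

$$\omega=\langle x,\Pi u\rangle^2/\|\Pi u\|_2^2,\qquad \mathbb E\,\omega\le2/n.$$

Almost surely $\omega<1$, that is, $x\notin V$. By Markov's inequality, the sum of all the $\omega$ is at most $\eta$, except with probability $Ck/(\eta m)$. In that case, the products by $D$ multiply $\|\nu\|_2$ by at most $(1-\eta)^{-1/2}\le1+\eta$ in total.

Now consider a round, with submitted vectors spanning $W'$. Let $V$ and $\nu$ denote the values before the round, and let $M$ be the block of $D$ from $V^\perp$ to $W'$. By the proof of Lemma 1, $M$ is conditionally standard Gaussian, with at most $k$ rows and at least $n-k-2$ columns. Its singular values exceed $\sqrt n/2$, except with probability $2e^{-cm}$.

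The round adds the range of $M^*$ to $V$, so $\nu$ becomes $\nu+\nu'$ with $\nu'$ in this range. Since $\nu+\nu'$ is orthogonal to $D^*W'$, the vector $M\nu'$ is minus the projection of $D\nu$ on $W'$. Therefore

$$\tfrac12\sqrt n\,\|\nu'\|_2\le|||D|||\,\|\nu\|_2 .$$

A round thus multiplies $\|\nu\|_2$ by at most $C_1=1+2C_0\sqrt\Gamma$. ∎

The next lemma says that a small subspace fixed in advance cannot cancel the peaks of new Gaussian vectors. Distances are measured in $|\cdot|_2$.

**Lemma 3** *Let $1\le d\le m/9$ and $s\ge0$. Let $H\subset\mathbb R^m$ be a fixed subspace of dimension at most $d$, and let $G$ be an $m\times d$ standard Gaussian matrix. Put $\xi=\sqrt{(d/m)\log(m/d)}$. With probability at least $1-3d/m$, every unit vector $a$ satisfies*

$$\operatorname{dist}\big(Ga,\ H+[-s,s]^m\big)\ge\phi(s)-(s+7)\xi.$$

*Proof.* Let $f$ be the distance to $H+[-s,s]^m$. Take $g$ standard Gaussian in $\mathbb R^m$. Let $v=S_sg$, let $v_H$ be its projection on $H$, and let $y=v-v_H$. Since $y\perp H$,

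$$\langle y,g\rangle/m-s|y|_1\le|y|_2f(g)\le|v|_2f(g).$$

We also have $\langle v,g\rangle/m-s|v|_1=|v|_2^2$. Hence

$$|v|_2^2-|v_H|_2\,(|g|_2+s)\le|v|_2f(g).$$

The entries of $v$ are independent and centered, with variance $\phi(s)^2$. So $\mathbb E|v_H|_2^2\le\phi(s)^2d/m$. Taking expectations and applying Cauchy–Schwarz gives

$$(\mathbb Ef(g)^2)^{1/2}\ge\phi(s)-(1+s)\sqrt{d/m}.$$

The variance of $f(g)$ is at most $1/m$, so $\mathbb Ef(g)\ge\phi(s)-(2+s)\xi$.

Take a $\sqrt{d/m}$-net of the unit sphere with at most $(3\sqrt{m/d})^d\le(m/d)^d$ points. At each of them, $f(Ga)<\mathbb Ef(g)-2\xi$ has probability at most $2(d/m)^{2d}$. Moreover $|||G|||\le3\sqrt m$, except with probability $2e^{-m/2}\le d/m$. Passing from the net to the sphere then costs at most $3\xi$. ∎

*End of the proof.* It suffices to prove (4) for $\eta\le1/4$ with the factor $1-4\eta$. Put $L_0=\ell$ and $L_{t+1}=e^{L_t}$, so that $L_N=P$ and $N\le P$. Define

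$$\Lambda_0=\sqrt{2(1-\eta)L_0},\qquad\Lambda_t=\sqrt{\eta L_t}\quad(1\le t\le N).$$

This sequence is increasing when $\ell_0$ is large.

*Step 1: a good event.* Let $s_t$ be the number of products made before round $t$, and put $s_0=-1$. Each $s_t$ is a stopping time. With $d=5k$, the matrix $G_t=(g_{s_t+1},\dots,g_{s_t+d})$ is therefore standard Gaussian and independent of $\mathcal F_{s_t}$. The space

$$H_t=\mathbb Rb+DV^{t-1}+W^t$$

has dimension at most $d$. It is $\mathcal F_{s_t}$-measurable, because all the vectors of round $t$ are chosen in advance.

We apply Lemma 3 conditionally, using $k/m\le e^{-P}$. With probability at least $1-15(N+1)e^{-P}$, for all $t\le N$ and all unit vectors $a$,

$$\operatorname{dist}\big(G_ta,\ H_t+[-\Lambda_t,\Lambda_t]^m\big)\ge\phi(\Lambda_t)-CPe^{-P/2}. \tag{9}$$

For large $\ell_0$, (9) and the conclusion of Lemma 2 hold together with probability at least $1-\eta$. We work on this event.

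*Step 2: a numerical inequality.* For large $\ell_0$ and all $t\le N$,

$$\phi(\Lambda_t)>CPe^{-P/2}+\Lambda_te^{-\eta P/3}+C_0\Lambda_t\sum_{j=t+1}^N\frac1{\Lambda_j}. \tag{10}$$

Indeed, (8) gives $\phi(\Lambda_t)\ge\phi(\Lambda_N)\ge e^{-\eta P/4-O(\sqrt P)}$, which dominates the first two terms. For $t<N$, the sum is at most $2\eta^{-1/2}e^{-L_t/2}$. Since $\Lambda_t^2\le2(1-\eta)L_t$, (8) also gives $\phi(\Lambda_t)\ge e^{-(1-\eta)L_t/2-O(\sqrt{L_t})}$, which dominates the third term.

*Step 3: backward induction.* Let $r=Dx-u^0$ and $\tau=(1+\eta)|r|_p$. Then

$$|S_\tau r|_2\le\tau e^{-\eta P/3}. \tag{11}$$

For $p=\infty$ or $r=0$ the left side vanishes. Otherwise its square is at most $\tau^{2-p}|r|_p^p=\tau^2(1+\eta)^{-p}$.

Write $x-u=z_0+\dots+z_N$, where $z_t\in V^t$ is orthogonal to $V^{t-1}$. We claim that

$$\|z_t\|_2\le\tau/\Lambda_t,\qquad0\le t\le N. \tag{12}$$

Suppose that (12) holds for all indices greater than $t$ and fails at $t$. By Lemma 1, $Dz_t\in\|z_t\|_2\,G_ta+W^t$ for some unit vector $a$. Since $r=D(x-u)-b$, we obtain

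$$\|z_t\|_2\,G_ta\ \in\ H_t+r-\sum_{j>t}Dz_j .$$

Split $r$ into $S_\tau r$ and a vector of $[-\tau,\tau]^m$, and divide by $\|z_t\|_2>\tau/\Lambda_t$. Using (11) and $|Dz_j|_2\le C_0\tau/\Lambda_j$, we get

$$\operatorname{dist}\big(G_ta,\ H_t+[-\Lambda_t,\Lambda_t]^m\big)\le\Lambda_te^{-\eta P/3}+C_0\Lambda_t\sum_{j>t}\frac1{\Lambda_j}.$$

This contradicts (9) and (10), and proves (12).

*Step 4: conclusion.* As $x\in U^N$, we have $\langle x-u,\nu^N\rangle=-1$. Moreover $\langle z_t,\nu^N\rangle=\langle z_t,\nu^t\rangle$. Lemma 2 and (12) give

$$1\le(1+\eta)\,\tau\sum_{t=0}^N\frac{C_1^t}{\Lambda_t}.$$

For large $\ell_0$, the terms with $t\ge1$ sum to at most $2C_1\eta^{-1/2}e^{-\ell/2}\le\eta/\Lambda_0$. Therefore

$$|r|_p\ge(1+\eta)^{-3}\Lambda_0\ge(1-4\eta)\sqrt{2\ell}.\qquad∎$$

### 6.2 Proof of Proposition 2

**Lemma 4** *Let $J$ be a fixed set of $q\ge1$ columns. Let $y\in\mathbb R^m$ depend on $D$ only through $u^0$ and the columns outside $J$. Put $v=D_JD_J^*y/q-y$. Fix $p\in[2,\infty]$, $s\ge1$, $\theta\in(0,1)$ and $M\ge Cm/(q\theta)$. With probability at least $1-\theta$, every $\delta\ge|y|_2$ satisfies*

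$$\|D_J^*y/q\|_2\le M\delta,\qquad|S_{M\delta s}v|_2\le M\delta e^{-s^2/4},\qquad|v|_p\le M\delta\sqrt{\min(p,\log m)}.$$

*Proof.* Choose a unit vector $\bar u\in\mathbb R^J$ such that $u_J\in\mathbb R\bar u$. Write $D_J=g\bar u^*+D'$ with $g=D_J\bar u$. The matrix $D'$ is standard Gaussian on $\bar u^\perp$ and independent of $(g,y)$.

Write $y=\|y\|_2\bar y$ with $\bar y$ a unit vector, and put $\chi=\|D'^*\bar y\|_2$. Then $\chi^2$ has a chi-square law with $q-1$ degrees of freedom, and

$$D'D'^*\bar y=\chi^2\bar y+\chi\,(g'-\langle g',\bar y\rangle\bar y)$$

for a standard Gaussian vector $g'$ independent of $(\chi,y)$. Hence

$$v=\frac{\langle g,y\rangle}q\,g+\frac{\chi\|y\|_2}q\,g'+\frac\zeta q\,y,\qquad\zeta=\chi^2-q-\chi\langle g',\bar y\rangle.$$

We have the following bounds on root mean squares:

- $1$, $\sqrt q$ and $2\sqrt q$ for $|g|_2$, $\chi$ and $|\zeta|$ respectively;
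- $e^{-s^2/4}$ for $|S_sg|_2$ and $|S_sg'|_2$;
- $C\sqrt{\min(p,\log m)}$ for $|g|_p$ and $|g'|_p$.

With probability at least $1-\theta$, each of these seven variables is at most $\sqrt{7/\theta}$ times its bound. Put $A=C\theta^{-1/2}(m/q)\delta$. Since $\|y\|_\infty\le\|y\|_2\le\delta\sqrt m$ and $q\le\Gamma m$, we then have

$$\|D_J^*y/q\|_2\le A,\qquad|v_i|\le A\,(|g_i|+|g_i'|+1)\quad\text{for all }i.$$

As $s\ge1$, it follows that $|S_{3As}v|_2\le A(|S_sg|_2+|S_sg'|_2)$. The three claims follow. ∎

Let $r_j,\tau_j,\delta_j$ be the residual and the parameters after step $j$ of Algorithm 1. We have $L_j\ge j$ and $\delta_{j-1}\le8^{1-j}\Delta/\sqrt{L_j}$. Thus

$$\tau_j-\tau_{j-1}\le8\cdot2^{-j}Q^2\Delta,\qquad\text{so that }\tau_N\le\tau'.$$

At step $j$, apply Lemma 4 with

$$y=S_{\tau_{j-1}}r_{j-1},\qquad\theta=\eta2^{-j},\qquad M=4^jQ,\qquad s=Q\sqrt{L_j}.$$

This value of $M$ is admissible for large $C_2$, because $|J_j|\ge\varepsilon n2^{-j-1}$. The failure probabilities sum to at most $\eta$.

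We have $r_j=(r_{j-1}-y)-v$ and $\|r_{j-1}-y\|_\infty\le\tau_{j-1}$. If $|y|_2\le\delta_{j-1}$, then

$$|S_{\tau_j}r_j|_2\le4^jQ\,\delta_{j-1}e^{-Q^2L_j/4}\le\delta_j,$$

where we used $Q\ge10$ and $L_j\ge j$. By induction this holds for all $j$, which gives (b).

The steps have norms at most $4^jQ\delta_{j-1}\le8\cdot2^{-j}Q\Delta$, which gives (a). Finally, if $\min(p,\log m)\le2L_N$, the last claim of Lemma 4 gives

$$|r_N|_p\le\tau_{N-1}+4^NQ\delta_{N-1}\sqrt{2L_N}\le\tau_N,$$

which is (c). ∎

### 6.3 Proof of Proposition 3

It suffices to obtain probability $1-3\eta$. Run Algorithm 1 with

$$x=0,\qquad\varepsilon=1,\qquad L_0=\ell,\qquad\tau=\beta+\sqrt{2\ell},\qquad\Delta=\eta^{-1/2}.$$

The sets $J_j$ are nonempty for large $\ell_0$, since $N\le L_N=P\le\log m$. The vector $Du$ is standard Gaussian. By (8) and Markov's inequality, $|S_\tau u^0|_2\le\Delta e^{-\ell/2}$ with probability at least $1-\eta$.

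If $k\le\sqrt m$ or $p\le\log(m/k)$, then $\min(p,\log m)\le2P$, and Proposition 2(c) gives (5).

Otherwise $P=\log(m/k)$ and $k>\sqrt m$. We use $k$ more products by $D$ to read its first $k$ columns, which form a matrix $G$. The theorem of Kashin, Garnaev and Gluskin [5, 6] states that, with probability at least $1-2e^{-ck}$,

$$\|y\|_2\le C\sqrt{\log(em/k)/k}\ \|y\|_1\qquad\text{for all }y\in\ker G^*.$$

By duality, every $w\in\mathbb R^m$ then lies within $l^\infty$-distance $C\sqrt{P/k}\,\|w\|_2$ of the range of $G$. For $w=S_{\tau'}r^N$, Proposition 2(b) gives $\|w\|_2\le\Delta\sqrt{k/P}$. A change of the first $k$ coordinates of $x^N$, found by linear programming, therefore brings the $l^\infty$ residual down to $\tau'+C\Delta$. No further round is used. ∎

### 6.4 Proof of Proposition 4

The following lemma is the truncation argument of [11], adapted to residuals.

**Lemma 5** *There is a constant $C_3$ such that the following holds with probability at least $1-Ce^{-cm}$, for any fixed set $J_0$ of $q\ge n/2$ columns. Whenever $|S_\tau r|_2\le\delta$, the vector $z=D_{J_0}^*S_{\tau+C_3\delta}(r)/q$ satisfies*

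$$\|z\|_2\le C_3\delta,\qquad|S_{\tau+2C_3\delta}(r-D_{J_0}z)|_2\le\delta/2.$$

*Proof.* Let $F=D_{J_0}D_{J_0}^*/q-\mathrm{Id}$. We use the restricted isometry property of Gaussian matrices [5, Chapter 9]. It provides $\gamma=\gamma(\Gamma)>0$ such that, with the stated probability, every principal submatrix of $F$ of size at most $2\gamma m$ has norm at most $1/2$. We may also assume $|||D|||\le C_0\sqrt m$, so that $|||F|||\le C$.

Let $y=S_{\tau+C_3\delta}r$. Then $|y|_2\le\delta$, which gives the bound on $z$ for large $C_3$. By Chebyshev's inequality, for large $C_3$, the support of $y$ and the set $\{i:|(Fy)_i|>C_3\delta\}$ have at most $\gamma m$ elements each. Restricting $F$ to their union gives $|S_{C_3\delta}Fy|_2\le\delta/2$. We conclude by writing $r-D_{J_0}z=(r-y)-Fy$. ∎

We use Nesterov's theorem [13, Theorem 3] in the following form. Let $X$ and $Y$ be compact convex sets that contain $0$ and lie in the Euclidean balls of radii $R$ and $\rho$ about $0$. Let $a\ge|||A|||$ be known. With $T$ products by each of $A$ and $A^*$, smoothing minimizes $\max_{y\in Y}\langle Ax-h,y\rangle$ over $X$ with error at most $2aR\rho/T$.

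The function $\Phi$ has two blocks, with operators $B$ and $\lambda D$. Their norms are at most $a_1=|||B|||$ and $a_2=\lambda C_0\sqrt m$. Their dual sets have radii at most $\rho_1=\sqrt o$ and $\rho_2=K/\sqrt m$. Multiply the $i$-th dual set by $\sqrt{a_i/\rho_i}$ and divide the $i$-th affine map by the same number, omitting the first block if $B=0$. We can then take

$$a\rho=M_0:=\kappa+\lambda KC_0\le C(\kappa+\lambda).$$

The number $M_0$ is also a Lipschitz constant of $\Phi$.

Let $v$ be the point of least norm that attains $\Psi_R$. It is independent of $J$, so $\mathbb E\|v_J\|_2^2\le\varepsilon R^2$. Hence $\|v_J\|_2\le R/T$ with probability at least $1-\eta$. Setting $v_J$ to zero gives a feasible point for the smoothing stage. The result $x$ of that stage thus satisfies

$$\Phi(x)\le\Phi(v)+3M_0R/T\le\Psi_R+3M_0R/T. \tag{13}$$

Let $\tau$ and $\delta$ be the values computed at this point, so that $\Phi(x)=\|Bx\|_1+\lambda\tau+\lambda K\delta$. By Lemma 5, the loop moves $x$ by at most $2C_3\delta$ and raises the level by at most $4C_3\delta$. The part of the residual above the new level has $|\cdot|_2$-norm at most $\delta/(16Q^2)$.

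So far, the columns in $J$ have entered only through $u^0$. In the call to Algorithm 1 we have $L_0\in(0,1]$, the last $L_j$ equals $\log m$, and $8Q^2\Delta\le\delta$. The sets $J_j$ are nonempty, because $T\le m^{1/3}$ and $m$ is large. We may therefore apply Proposition 2 with $p=\infty$, conditionally on $J$. The output $x'$ satisfies

$$\|x'-x\|_2\le(4C_3+1)\delta,\qquad\|Dx'-u^0\|_\infty\le\tau+(4C_3+1)\delta.$$

By the choice of $K$,

$$\Psi(x')\le\|Bx\|_1+\lambda\tau+(4C_3+1)(\kappa+\lambda)\delta=\Phi(x).$$

With (13), this proves (7). The failure probability is at most $2\eta+Ce^{-cm}\le3\eta$. The iteration count follows from $Q=C_2T^2/\eta^2$. ∎

### 6.5 Proof of the Corollary

The upper bound is Proposition 4 with $\eta=1/6$ and a fixed $T$.

For the lower bound, note that $\Psi_R\le\Psi(u)\le\kappa+\lambda\beta$. A successful output therefore satisfies

$$\|Dx-u^0\|_\infty\le\beta+(\kappa+\alpha)/\lambda. \tag{14}$$

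If $k\le m/\log m$, then $P\ge\log\log m$, and so $\ell\ge\log^{(N+2)}m$. For $1\le N\le\log^*m-j$, this is at least the $(j-3)$-fold exponential of $1$. Taking $j$ to be a large enough constant, Proposition 1 with $\eta=1/4$ shows that (14) holds with probability at most $1/4$. ∎
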